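# Multilevel Sketches for Bounded Kernels: Near-Optimal Spectrum Estimation and Fixed-Rank Kernel PCA in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel PCA is the spectral relaxation of kernel $k$-means. In the worst case, a Nyström sketch of $n$ samples needs order $n^{3/2}$ kernel evaluations to keep its statistical accuracy. We replace the rectangular sketch by a staircase of logarithmically many blocks. For every kernel with $\kappa(x,x)\le 1$ and every distribution, we obtain the minimax excess risk $O(\sqrt{k/n})$ of rank-$k$ kernel PCA in total time $\tilde O(nk^2)$. This includes the eigensolver and needs neither an eigengap nor eigenvalue decay. The same sketch estimates all eigenvalues of an $n\times n$ positive semidefinite matrix with entries in $[-1,1]$ to error $\varepsilon n$ from $\tilde O(\varepsilon^{-2})$ nonadaptively chosen entries. This improves on $\tilde O(\varepsilon^{-3})$, is optimal up to logarithms, and settles the positive semidefinite case of a question of Bhattacharjee, Dexter, Drineas, Musco and Ray. Given a lower bound $g$ on the eigengap and $n=\tilde\Omega(g^{-2})$ samples, a lifting step attains excess risk $\tilde O(1/(ng^2))$ in time $\tilde O(n/g)$.

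## 1 Introduction

Unsupervised kernel methods work with an $n\times n$ matrix, although their statistical accuracy is typically only about $n^{-1/2}$. Yin et al. (2022) ask how much of this computation can be discarded without losing that accuracy. They sample $m$ rows of the kernel matrix, cluster the shortened columns, and recompute the centroids from the unsketched data. Their target is excess risk $\tilde O(\sqrt{k/n})$ with $m\approx\sqrt n$.

The statistical side of this question is well studied. Calandriello & Rosasco (2018) obtain excess clustering risk $\tilde O(k/\sqrt n)$ with about $\sqrt n$ Nyström landmarks, and Liu (2021) obtains $\tilde O(\sqrt{k/n})$ with about $\sqrt{nk}$. These rates concern exact minimizers of a $k$-means objective, which are NP-hard to find (Aloise et al., 2009). To account for the whole computation, we study the spectral relaxation (Zha et al., 2001), which is kernel PCA (Schölkopf et al., 1998). Its exact empirical solution has excess risk $O(\sqrt{k/n})$, and $O(1/n)$ under an eigengap (Shawe-Taylor et al., 2005; Blanchard et al., 2007).

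The computational side has remained unresolved even for the relaxation. Nyström kernel PCA reads $nm$ entries and can use a small $m$ when eigenvalues decay quickly (Sterge et al., 2020). In the worst case it needs $m=\Omega(\sqrt n)$; see Remark 4.

The same barrier appears in sublinear linear algebra. Bhattacharjee et al. (2021, Section 1.4) ask whether $\tilde O(\varepsilon^{-2})$ entries suffice to estimate the spectrum of a bounded-entry matrix to error $\varepsilon n$. Principal submatrix sampling reads $\tilde O(\varepsilon^{-4})$ entries (Swartworth & Woodruff, 2025). For positive semidefinite (PSD) matrices, the best bound we know of is $\tilde O(\varepsilon^{-3})$ (see Bhattacharjee et al., 2026). At $\varepsilon=n^{-1/2}$ this is again $n^{3/2}$.

We remove the barrier by letting the sketch dimension vary across samples. Many samples are compared with a few landmarks, and a few samples with many landmarks. This gives three results for bounded kernels:

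1. The entire spectrum can be estimated from a nearly optimal number of entries (Theorem 1).
2. For fixed $k$, minimax-optimal kernel PCA takes time $\tilde O(n)$ on every distribution (Theorem 2, Corollary 1 and Theorem 3).
3. Under an eigengap, an analogue of the final step of Yin et al. recovers the leading eigenspace at the root-$n$ rate (Theorem 4).

The telescoping construction follows multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) and Smolyak (1963). Multilevel covariance estimation has been studied for random fields with known regularity and wavelet bases (Harbrecht et al., 2024). Here the hierarchy is random and no regularity is assumed. The difficulty is that our sketch approximates the covariance only to about $\sqrt\varepsilon$ in operator norm. We prove a scale-dependent inequality that nevertheless controls all eigenvalues to error $\varepsilon$ and lets coarse sketches precondition fine ones.

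Section 2 gives background, Section 3 describes the algorithms, and Section 4 states the guarantees. The proofs are in the appendices.

## 2 Background

### 2.1 Notation

Let $\kappa(x,x')=\langle\Phi_x,\Phi_{x'}\rangle$, where $\Phi_x$ lies in the unit ball of a separable real Hilbert space $\mathcal H$. We observe $n$ i.i.d. samples from $\mu$, with empirical distribution $\mu_n$ and kernel matrix $\mathbf K$.

For a distribution $\nu$, put $\Sigma_\nu=\mathbb E_\nu[\Phi\otimes\Phi]$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are padded with zeros and satisfy $\lambda_i\le1/i$. The nonzero eigenvalues of $\Sigma_{\mu_n}$ are those of $\mathbf K/n$. We write $\|v\|_M^2=\langle v,Mv\rangle$, and $\pm A\preceq M$ means $-M\preceq A\preceq M$.

Kernel evaluations, real arithmetic, square roots, and draws of random indices or Gaussians have unit cost. The notation $\tilde O$ hides powers of logarithms of the displayed parameters and of $1/\delta$. The letters $c,C$ denote absolute constants.

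### 2.2 Kernel $k$-Means and Its Relaxation

Kernel $k$-means minimizes $W(\mathbf C,\mu)=\mathbb E\min_{j\le k}\|\Phi-\mathbf c_j\|^2$, with optimal value $W^*(\mu)$. Replacing the centers by their span gives the relaxed risk $\mathbb E\|\Phi-\Pi\Phi\|^2$, where $\Pi$ is an orthogonal projection of rank at most $k$. Its excess risk is

$$\mathcal E_\mu(\Pi)=\sum_{i\le k}\lambda_i(\Sigma_\mu)-\operatorname{tr}(\Pi\Sigma_\mu).$$

An algorithm specifies $\Pi$ by spanning vectors, each a linear combination of sample features.

### 2.3 Existing Excess Risk Bounds

The following standard bound gives the rate of exact kernel PCA.

**Proposition 1.** *Every projection $\Pi$ of rank at most $k$ satisfies*

$$\mathcal E_\mu(\Pi)\le\mathcal E_{\mu_n}(\Pi)+\sqrt{2k}\,\|\Sigma_\mu-\Sigma_{\mu_n}\|_{\rm HS}.$$

*Moreover, $\mathbb E\|\Sigma_\mu-\Sigma_{\mu_n}\|_{\rm HS}^2\le1/n$.*

Indeed, $\mathcal E_\mu(\Pi)=\operatorname{tr}((\Pi^*-\Pi)\Sigma_\mu)$ for an optimal $\Pi^*$, and $\|\Pi^*-\Pi\|_{\rm HS}^2\le2k$. The second claim is the variance bound for an empirical mean.

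Restricting $\Pi$ to the span of $m$ uniform landmarks adds $\tilde O(k/m)$, by the Nyström projection bound (Rudi et al., 2015). Retaining the rate in this way costs $\tilde O(n\sqrt{nk})$ kernel evaluations.

We use none of the theorems of Yin et al. Their dimension condition contains $\log n/(\varepsilon-\log(1+\varepsilon))$, which has order $n\log n$, rather than $\sqrt n$, at $\varepsilon=n^{-1/2}$.

## 3 The Proposed Algorithms

### 3.1 Framework of Multilevel Sketches

Let $\nu$ be a finitely supported distribution from which we can sample, such as $\mu_n$. Write $\Sigma=\Sigma_\nu$, and restrict $\mathcal H$ to the span of the features in its support.

Given $\varepsilon,\delta\in(0,1]$, let $L$ be the least positive integer with $7200(L+1)2^{-L}\le\varepsilon/120$. For a large absolute constant $C_0$, set

$$\beta=7200(L+1),\qquad \eta_s=\beta2^{-s},\qquad \Lambda=\lceil C_0(L+\log(1/\delta))\rceil,\qquad m_j=\Lambda2^j.$$

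Write $\eta=\eta_L\le\varepsilon/120$ and $m=m_L=\tilde O(1/\varepsilon)$.

> **Algorithm 1: Multilevel sketch**
>
> 1. Draw i.i.d. features $z_1,\dots,z_{m_{2L-1}}$ from $\nu$.
> 2. For $\ell=1,\dots,L$, read $\langle z_a,z_b\rangle$ for all $a\le m_\ell$ and $b\le m_{2L-\ell}$.
> 3. For each $\ell$, store $2\Lambda m_\ell$ independent uniform indices from $\{1,\dots,m_\ell\}$.

Let $\hat\Sigma_j=m_j^{-1}\sum_{a\le m_j}z_a\otimes z_a$. Define $\Psi_\ell\alpha=\sum_{a\le m_\ell}\alpha_az_a$ and $H_\ell=I+\Psi_\ell^*\Psi_\ell$.

Step 3 defines an approximate inverse $J_\ell$ of $H_\ell$ by randomized Gauss–Seidel (Leventhal & Lewis, 2010). To compute $J_\ell y$, start at $\alpha=0$ and perform

$$\alpha_a\leftarrow\alpha_a+(y-H_\ell\alpha)_a/(H_\ell)_{aa}$$

along the stored indices, first forwards and then backwards. The same indices are used in every call, so $J_\ell$ is a fixed linear map.

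Put $P_0=0$, $P_\ell=\Psi_\ell J_\ell\Psi_\ell^*$ and $R_\ell=I-P_\ell$. For $1\le s\le L$, define

$$A_s=\sum_{\ell=1}^s\left(P_\ell\hat\Sigma_{2s-\ell}P_\ell-P_{\ell-1}\hat\Sigma_{2s-\ell}P_{\ell-1}\right),\qquad G_s=\frac1{200\beta}\sum_{\ell=0}^s2^\ell R_\ell. \tag{1}$$

The operator $A_s$ is the sketch at accuracy $\eta_s$. The operator $G_s$ penalizes vectors that are poorly represented by few landmarks, in the manner of the multilevel norms associated with Bramble et al. (1990). Write $A=A_L$ and $G=G_L$.

**Complexity analysis.** Algorithm 1 reads at most $L\Lambda^24^L$ entries. Let $\mathcal V=\operatorname{span}(z_1,\dots,z_m)$. We store $v\in\mathcal V$ by its coefficients together with the values $\Psi_L^*v$, so sums and inner products cost $O(m)$.

Applying $J_\ell$ costs $O(\Lambda m_\ell^2)$. Each summand of $A_s$ uses stored blocks with at most $\Lambda^24^s$ entries. Computing the landmark values of the result costs $O(mm_s)$. Hence

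$$\text{applying }A_s\text{ or }G_s\text{ to }v\in\mathcal V\text{ costs }\tilde O(m2^s). \tag{2}$$

### 3.2 Three Uses of the Sketch

Below, a *random start* is $\xi=\sum_{a\le m}\gamma_az_a$ with fresh independent standard Gaussians $\gamma_a$.

**Example 1: The spectrum.** Return the positive eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ of $A$, padded with zeros.

Complexity analysis: Equation (1) writes $A=\Psi_LT\Psi_L^*$ for a symmetric $m\times m$ matrix $T$, each column of which costs $\tilde O(m^2)$. Dense linear algebra on $T$ and $\Psi_L^*\Psi_L$ then gives the eigenvalues in time $\tilde O(\varepsilon^{-3})$.

**Example 2: Principal directions without an eigengap.** Suppose orthonormal $u_1,\dots,u_{i-1}\in\mathcal V$ have been found, and let $\mathcal Y$ be their orthogonal complement in $\mathcal H$. For a threshold $\theta\in[100\eta,1/i]$, define the following operators, compressed to $\mathcal Y$:

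$$N_s=2\eta_s(I+\theta G_s),\qquad D_s=\theta I-A_s+N_s,\qquad M_s=D_s+2N_s.$$

Let $B=2^h$ and $a_0=1/(50B)$. Chebyshev approximation gives a polynomial $q$ of degree $O(\sqrt B)$ with $|1-xq(x)|\le1/2$ on $[a_0,30]$. Fix the integer constant $h$ so that $\deg q+1\le B/2$.

> **Algorithm 2: Threshold test**
>
> 1. Let $s_0$ be the least integer with $s_0\equiv L\pmod h$ and $\eta_{s_0}\le\theta/100$. Put $Z_{s_0-h}=I/\theta$ and $p=\lceil C\log(m/\delta)\rceil$.
> 2. For $s=s_0,s_0+h,\dots,L$:
>    - Project a random start onto $\mathcal Y$, call it $\xi$, and compute $v=(30I-Z_{s-h}D_s)^pZ_{s-h}\xi$.
>    - If $\langle v,D_sv\rangle<0$, return $v/\|v\|$.
>    - Define $Z_s=q(Z_{s-h}M_s)Z_{s-h}$, to be applied recursively.
> 3. Report that $\lambda_i\le\theta+12\eta$.

Bisection on $\theta$ produces $u_i$. Recursive polynomial preconditioning goes back to Axelsson & Vassilevski (1989), and shifted systems are a standard route to leading eigenvectors (Garber et al., 2016).

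Complexity analysis: Each test takes time $\tilde O(\varepsilon^{-2})$, by Lemma 5.

**Example 3: The lifted eigenspace.** Compute the leading $k$-dimensional eigenspace of $A$ by subspace iteration from $k$ random starts. Return its image under

$$F=\sum_{\ell=1}^L\hat\Sigma_{2L-\ell}(P_\ell-P_{\ell-1}).$$

The output now involves all the draws, rather than only the landmarks. This parallels the recomputation of centroids by Yin et al. and the iterated Galerkin method of Sloan (1976).

Complexity analysis: The coefficients of $Fv$ cost $\tilde O(\varepsilon^{-2})$ and require no new entries.

## 4 Theoretical Analysis

Throughout, $\|\Phi_x\|\le1$. In Theorems 1, 2 and 4, $\nu$ is any finitely supported distribution and $\lambda_i=\lambda_i(\Sigma_\nu)$.

**Theorem 1.** *Algorithm 1 nonadaptively reads*

$$O\!\left(\varepsilon^{-2}\log^3\frac2\varepsilon\,\log^2\frac2{\varepsilon\delta}\right)$$

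*kernel entries. With probability at least $1-\delta$, Example 1 gives $|\hat\lambda_i-\lambda_i|\le\varepsilon$ for all $i$. In particular, this many entries suffice to estimate all eigenvalues of an $n\times n$ PSD matrix with entries in $[-1,1]$ to error $\varepsilon n$.*

**Remark 1.** The exponent is optimal by the hidden-block argument of Bhattacharjee et al. (2021). For $1/n\le\varepsilon\le1/4$, compare the identity with the matrix obtained by filling a random principal block of size $\lceil4\varepsilon n\rceil$ with ones. Their top eigenvalues differ by at least $3\varepsilon n$, while each entry differs with probability at most $25\varepsilon^2$. Thus $\Omega(\varepsilon^{-2})$ queries are necessary, even adaptively.

Theorem 1 also gives error $\varepsilon\operatorname{tr}\mathbf K$ for an arbitrary PSD matrix once its diagonal has been read. Sample proportionally to $\mathbf K_{ii}$ and normalize the features.

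**Theorem 2.** *For every $k$, Example 2 runs in time $\tilde O(k\varepsilon^{-2})$ and uses only the entries read by Algorithm 1. It returns numbers $\theta_1,\dots,\theta_k$ and mutually orthogonal vectors $u_1,\dots,u_k$, each of norm one or zero. With probability at least $1-\delta$,*

$$\langle u_i,\Sigma u_i\rangle\ge\theta_i\ge\lambda_i-\varepsilon\qquad(i\le k).$$

In particular, $\theta_1$ estimates the largest eigenvalue to error $\varepsilon$ in nearly optimal time.

**Corollary 1.** *For every $\mu$ and all $k\le n$, one can compute a projection $\Pi$ of rank at most $k$ with*

$$\mathbb E\,\mathcal E_\mu(\Pi)\le3\sqrt{k/n},$$

*using $\tilde O(nk)$ kernel evaluations and $\tilde O(nk^2)$ total time.*

**Theorem 3.** *Suppose a randomized algorithm accesses the $n$ samples only through at most $Q$ adaptively chosen entries of $\mathbf K$. Suppose it returns the span of at most $k$ linear combinations of sample features. Then for some kernel with $\kappa(x,x)\le1$ and some $\mu$,*

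$$\mathbb E\,\mathcal E_\mu(\Pi)\ge c\min\left\{1,\ \sqrt{k/n}+k/\sqrt Q\right\}.$$

**Remark 2.** Theorem 2 and Proposition 1 match this lower bound up to logarithms. The outputs are functions given by their coefficients. Evaluating the directions of Corollary 1 at a point takes $\tilde O(\sqrt{nk})$ kernel evaluations, and the stated time does not include embedding all $n$ samples.

**Remark 3.** These guarantees concern the relaxed objective. For clustering they give the usual consequence (Drineas et al., 2004). Projecting nearly optimal centers onto the range of $\Pi$ shows that the best risk achievable in that range is at most $2W^*(\mu)+\mathcal E_\mu(\Pi)$.

### 4.1 Further Results: Eigenspaces and Fast Rates

Let $\Pi_k(\nu)$ project onto the leading $k$-dimensional eigenspace of $\Sigma_\nu$.

**Theorem 4.** *Suppose we are given $g$ with $\varepsilon\le g\le\lambda_k-\lambda_{k+1}$. Example 3 runs in time $\tilde O(\varepsilon^{-2}/g)$ and uses only the entries read by Algorithm 1. With probability at least $1-\delta$, the projection $\Pi$ onto the span of its $k$ output vectors satisfies*

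$$\|\Pi-\Pi_k(\nu)\|\le\varepsilon/g.$$

*The output vectors are not orthonormalized.*

**Corollary 2.** *Suppose we are given $0<g\le\lambda_k(\Sigma_\mu)-\lambda_{k+1}(\Sigma_\mu)$, and $n\ge Cg^{-2}\log(2/\delta)$. Then $\tilde O(n)$ kernel evaluations and $\tilde O(n/g)$ time give, with probability at least $1-\delta$,*

$$\mathcal E_\mu(\Pi)\le\|\Pi-\Pi_k(\mu)\|^2\le\frac{C\log(2/\delta)}{ng^2}.$$

**Remark 4.** Leaving the landmark span is necessary for this rate. Let $k=1$ and $\Phi=(e_0\pm e_d)/\sqrt2$, with a uniform sign and $d$ uniform on $\{1,\dots,D\}$. For large $D$, the sampled indices are distinct with high probability. Every unit vector in the span of $m$ samples then has $\langle u,e_0\rangle^2\le m/(m+1)$, and hence excess risk $\Omega(1/m)$. Nyström therefore needs $\Omega(\sqrt n)$ landmarks for the rate $n^{-1/2}$ and $\Omega(n)$ for the rate $1/n$.

**Table 1.** Worst-case costs for bounded kernels, omitting logarithms.

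| Task | Entries, rectangular sketch | Entries, this paper | Time, this paper |
|---|---|---|---|
| All eigenvalues to $\pm\varepsilon$ | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ |
| Largest eigenvalue to $\pm\varepsilon$ | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Excess risk $\sqrt{k/n}$ | $n\sqrt{nk}$ | $nk$ | $nk^2$ |
| Excess risk $1/n$, constant eigengap | $n^2$ (output in landmark span) | $n$ | $n$ |

## 5 Conclusions

For bounded kernels and fixed rank, the spectral relaxation of kernel $k$-means can be solved to its minimax accuracy in near-linear time. The same sketch determines the query complexity of bounded-entry PSD spectrum estimation up to logarithms. We have not optimized constants or logarithmic factors, and we report no experiments. The results do not cover indefinite matrices or exact optimization of the unrelaxed clustering objective.

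## References

- Aloise, Deshpande, Hansen & Popat (2009). NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*.
- Axelsson & Vassilevski (1989). Algebraic multilevel preconditioning methods I. *Numer. Math.*
- Bhattacharjee, Dexter, Drineas, Musco & Ray (2021). Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647.
- Bhattacharjee, Musco & Rutkowski (2026). Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840.
- Blanchard, Bousquet & Zwald (2007). Statistical properties of kernel principal component analysis. *Machine Learning*.
- Bramble, Pasciak & Xu (1990). Parallel multilevel preconditioners. *Math. Comp.*
- Calandriello & Rosasco (2018). Statistical and computational trade-offs in kernel k-means. *NeurIPS*.
- Drineas, Frieze, Kannan, Vempala & Vinay (2004). Clustering large graphs via the singular value decomposition. *Machine Learning*.
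- Fernández, Woodruff & Yasuda (2019). Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. arXiv:1905.06394.
- Garber, Hazan, Jin, Kakade, Musco, Netrapalli & Sidford (2016). Faster eigenvector computation via shift-and-invert preconditioning. *ICML*.
- Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Harbrecht, Herrmann, Kirchner & Schwab (2024). Multilevel approximation of Gaussian random fields: covariance compression, estimation, and spatial prediction. *Adv. Comput. Math.*
- Heinrich (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
- Leventhal & Lewis (2010). Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.*
- Liu (2021). Refined learning bounds for kernel and approximate k-means. *NeurIPS*.
- Rudi, Camoriano & Rosasco (2015). Less is more: Nyström computational regularization. *NeurIPS*.
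- Schölkopf, Smola & Müller (1998). Nonlinear component analysis as a kernel eigenvalue problem. *Neural Computation*.
- Shawe-Taylor, Williams, Cristianini & Kandola (2005). On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inf. Theory*.
- Sloan (1976). Iterated Galerkin method for eigenvalue problems. *SIAM J. Numer. Anal.*
- Smolyak (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.*
- Sterge, Sriperumbudur, Rosasco & Rudi (2020). Gain with no pain: efficient kernel-PCA by Nyström sampling. arXiv:1907.05226.
- Swartworth & Woodruff (2025). Tight sampling bounds for eigenvalue approximation. *SODA*.
- Tropp (2015). *An Introduction to Matrix Concentration Inequalities*.
- Yin, Liu, Wang & Meng (2022). Randomized sketches for clustering: fast and optimal kernel k-means. *NeurIPS*.
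- Zha, He, Ding, Gu & Simon (2001). Spectral relaxation for k-means clustering. *NeurIPS*.

## A Notations and Preliminaries

We repeatedly use that $\pm E\preceq M$ implies $|\langle y,Ev\rangle|\le\|y\|_M\|v\|_M$ for self-adjoint $E$.

**Proposition 2 (Tropp, 2015, Theorem 7.7.1).** *Let $X_a$ be independent centered symmetric matrices with $\|X_a\|\le b$. Let $V\succeq\sum_a\mathbb EX_a^2$ and $w=\|V\|$. For $x\ge\sqrt w+b/3$,*

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_aX_a\Big)\ge x\Big)\le\frac{4\operatorname{tr}V}{w}\exp\left(-\frac{x^2/2}{w+bx/3}\right).$$

## B Main Lemmas

The first lemma is standard.

**Lemma 1.** *Let $\hat\Sigma$ be the empirical second moment of $N$ draws from $\nu$. If $\tau,\gamma\in(0,1]$ and $\gamma^2\tau N\ge5$, then*

$$\pm(\hat\Sigma-\Sigma)\preceq\gamma(\Sigma+\tau I)$$

*except with probability $(16/\tau)e^{-\gamma^2\tau N/5}$.*

*Proof.* Put $y_a=(\Sigma+\tau I)^{-1/2}z_a$ and $X_a=y_a\otimes y_a-\mathbb E[y_a\otimes y_a]$. Then $\|X_a\|\le1/\tau$ and $\mathbb EX_a^2\preceq\tau^{-1}\Sigma(\Sigma+\tau I)^{-1}$. For any unit vector $e$, take

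$$V=(N/\tau)\left(\Sigma(\Sigma+\tau I)^{-1}+e\otimes e\right).$$

This gives $N/\tau\le w\le2N/\tau$ and $\operatorname{tr}V/w\le2/\tau$. Apply Proposition 2 to both signs with $x=\gamma N$. ∎

**Lemma 2.** *With probability at least $1-\delta/2$, the following hold.*

- *(a) For $0\le j\le\ell\le L$, the operator $R_\ell$ is self-adjoint, $0\prec R_\ell\preceq I$, $R_\ell\preceq2R_j$, and $\Sigma\preceq2^{-\ell}R_\ell^{-1}$.*
- *(b) For $1\le\ell\le s\le L$, we have $\pm(\hat\Sigma_{2s-\ell}-\Sigma)\preceq2^{\ell-s}(\Sigma+2^{-\ell}I)$.*
- *(c) If $\|v\|_\Sigma^2\ge\eta\|v\|^2$, then a random start satisfies $\operatorname{Var}\langle\xi,v\rangle\ge\|v\|^2$.*

*Proof.* Part (b) is Lemma 1 with $\gamma^2\tau N=\Lambda$.

Next apply Lemma 1 to $\hat\Sigma_\ell$ with $\gamma=1/2$ and $\tau=2^{-\ell-1}$. It gives

$$\Sigma\preceq2\hat\Sigma_\ell+2^{-\ell-1}I\preceq2^{-\ell-1}(I+m_\ell\hat\Sigma_\ell). \tag{3}$$

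A random start has covariance $m\hat\Sigma_L$, and $2^{L+1}\eta\ge2$. This proves (c).

For (a), put

$$R_\ell^\circ=(I+m_\ell\hat\Sigma_\ell)^{-1}=I-\Psi_\ell H_\ell^{-1}\Psi_\ell^*.$$

These operators decrease with $\ell$, and $R_\ell^\circ\succeq I/(m_\ell+1)$.

A Gauss–Seidel step at index $a$ multiplies the error $H_\ell^{1/2}(\alpha-H_\ell^{-1}y)$ by $I-f_af_a^\top$, where $f_a=H_\ell^{1/2}e_a/\sqrt{(H_\ell)_{aa}}$ is a unit vector. Since $H_\ell\succeq I$ and its diagonal is at most 2, we have $\mathbb Ef_af_a^\top\succeq I/(2m_\ell)$. The product $T$ of the forward steps therefore satisfies $\mathbb E\|T\|_{\rm HS}^2\le m_\ell e^{-\Lambda}$. Thus $\|T\|^2\le1/(m_\ell+1)$ except with probability $m_\ell(m_\ell+1)e^{-\Lambda}$.

Including the backward steps gives

$$J_\ell=H_\ell^{-1/2}(I-T^\top T)H_\ell^{-1/2}\succeq0.$$

Consequently $R_\ell\preceq I$ and $R_\ell^\circ\preceq R_\ell\preceq R_\ell^\circ+\|T\|^2I\preceq2R_\ell^\circ$. Together with (3), this proves (a) for $\ell\ge1$. The case $\ell=0$ is immediate. A union bound over these $O(L^2)$ events completes the proof when $C_0$ is large. ∎

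Until Appendix E, and again in Appendix F, we work on this event. Part (a) implies

$$R_\ell\Sigma R_\ell\preceq2^{-\ell}R_\ell,\qquad \Sigma^{1/2}G_s\Sigma^{1/2}\preceq I,\qquad \eta_s\|G_s\|\le1/100. \tag{4}$$

In particular, if $\lambda_i>0$, every unit vector $v$ in the span of the first $i$ eigenvectors of $\Sigma$ satisfies

$$\|v\|_{G_s}^2\le1/\lambda_i. \tag{5}$$

The next lemma is the central estimate.

**Lemma 3.** *For every $1\le s\le L$ and every $t>0$,*

$$\pm(A_s-\Sigma)\preceq\eta_s\left(I+\Sigma/t+tG_s\right). \tag{6}$$

*In particular, $A_s\succeq-2\eta_sI$. Moreover, for all $y,v$,*

$$|\langle y,(F-\Sigma)v\rangle|\le\eta\left(\|y\|_\Sigma\|v\|_G+\|y\|\|v\|\right). \tag{7}$$

*Proof.* Fix $v$. Put $\rho_j=2^{j/2}\|v\|_{R_j}$, and write $|y|_\ell=\|y\|_{\Sigma+2^{-\ell}I}$. By Cauchy–Schwarz,

$$\sum_{j=0}^s\rho_j\le\sqrt{200\beta(L+1)}\,\|v\|_{G_s}=\frac\beta6\|v\|_{G_s}. \tag{8}$$

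For $j\in\{\ell-1,\ell\}$, (4) and $R_j^2\preceq R_j$ give $|R_jv|_\ell^2\le2^{1-j}\|v\|_{R_j}^2$. Hence

$$|R_jv|_\ell\le\min\left\{3\cdot2^{-\ell}\rho_j,\ 2\cdot2^{-\ell/2}\|v\|\right\}.$$

Set $v_\ell^\pm=(P_\ell\pm P_{\ell-1})v$. Then

$$|v_\ell^+|_\ell\le2\|v\|_\Sigma+6\cdot2^{-\ell/2}\|v\|,$$

$$|v_\ell^-|_\ell\le\min\left\{3\cdot2^{-\ell}(\rho_{\ell-1}+\rho_\ell),\ 4\cdot2^{-\ell/2}\|v\|\right\}.$$

With $E_\ell=\hat\Sigma_{2s-\ell}-\Sigma$, telescoping (1) yields

$$\langle v,(A_s-\Sigma)v\rangle=-2\langle v,\Sigma R_sv\rangle+\|R_sv\|_\Sigma^2+\sum_{\ell=1}^s\langle v_\ell^+,E_\ell v_\ell^-\rangle.$$

By (4), the first two terms have total absolute value at most $2^{-s}(2\rho_s\|v\|_\Sigma+\|v\|^2)$. By Lemma 2(b),

$$|\langle v_\ell^+,E_\ell v_\ell^-\rangle|\le2^{\ell-s}|v_\ell^+|_\ell|v_\ell^-|_\ell\le2^{-s}\left(6(\rho_{\ell-1}+\rho_\ell)\|v\|_\Sigma+24\|v\|^2\right).$$

Each $\rho_j$ receives total coefficient at most 12. Summing and using (8),

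$$|\langle v,(A_s-\Sigma)v\rangle|\le\eta_s\left(2\|v\|_\Sigma\|v\|_{G_s}+\|v\|^2\right).$$

This implies (6). Taking $t=\eta_s$ and using (4) gives $A_s\succeq-2\eta_sI$.

For (7), take $s=L$ and write $(F-\Sigma)v=-\Sigma R_Lv+\sum_\ell E_\ell v_\ell^-$. The same estimates bound the absolute value of its inner product with $y$ by

$$2^{-L}\Big(6\|y\|_\Sigma\sum_j\rho_j+4L\|y\|\|v\|\Big).$$

Now apply (8). ∎

We turn to Algorithm 2. In Lemmas 4 and 5, operator inequalities are understood on $\mathcal Y$. Call a level $s$ *clear* if $D_s\succeq-N_s$, or equivalently $M_s\succeq N_s$.

**Lemma 4.** *Let $s$ be a level of Algorithm 2 whose preceding levels are all clear, and put $Z=Z_{s-h}$.*

1. *We have $I/4\preceq Z\preceq I/\eta$, and all eigenvalues of $ZD_s$ are at most 30.*
2. *If $s$ is not clear, then $ZD_s$ has an eigenvalue at most $-a_0$.*
3. *If $s$ is clear, then the spectrum of $ZM_s$ lies in $[a_0,30]$. Consequently $Z_s$ is self-adjoint and $\frac12M_s^{-1}\preceq Z_s\preceq\frac32M_s^{-1}$.*

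*Proof.* For $s\ge s_0$, we have $\eta_s\le\theta/100$. Thus (4) and $A_s\succeq-2\eta_sI$ give

$$2\eta_sI\preceq N_s\preceq\theta I/25,\qquad D_s\preceq M_s\preceq2\theta I. \tag{9}$$

The consequence in part 3 always follows from the choice of $q$. At $s=s_0$, minimality gives $2\eta_{s_0}>a_0\theta$. Since $Z=I/\theta$, the remaining claims follow from (9).

Now let $s>s_0$, put $r=s-h$, and argue by induction. Since $s_0$ is clear, (6) with $t=2\theta$ gives

$$(1-1/200)\Sigma\preceq A_{s_0}+N_{s_0}\preceq\theta I+3N_{s_0}.$$

Thus $\Sigma\preceq2\theta I$. Applying (6) again, for every $j$,

$$\pm(A_j-\Sigma)\preceq N_j,\qquad \theta I-\Sigma\preceq D_j\preceq\theta I-\Sigma+2N_j. \tag{10}$$

Since $\eta_sG_s=\frac1{200}\sum_{\ell\le s}2^{\ell-s}R_\ell$ and $R_\ell\preceq2R_r$ for $\ell>r$, we have

$$N_s\preceq5N_r,\qquad N_r\preceq BN_s.$$

By induction, $\frac23M_r\preceq Z^{-1}\preceq2M_r$. Also $2\eta I\preceq N_r\preceq M_r\preceq2I$, which gives the bounds on $Z$. From (10),

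$$D_s\preceq M_s\preceq D_r+20N_r\preceq19M_r\preceq30Z^{-1},$$

$$Z^{-1}\preceq2M_r\preceq2D_s+8BN_s.$$

The first chain gives both upper spectral bounds.

If $s$ is not clear, some $v$ has $\langle v,D_sv\rangle<-\|v\|_{N_s}^2$. The second chain then gives $\langle v,D_sv\rangle<-\|v\|_{Z^{-1}}^2/(8B)$. If $s$ is clear, the second chain gives $Z^{-1}\preceq8BM_s$. Since $a_0\le1/(8B)$, parts 2 and 3 follow. ∎

**Lemma 5.** *Algorithm 2 takes time $\tilde O(m^2)$. Any vector $u$ it returns is a unit vector in $\mathcal V\cap\mathcal Y$ with $\|u\|_\Sigma^2\ge\theta$. The probability that it makes a false report is at most $\delta/m^3$.*

*Proof.* All iterates lie in $\mathcal V\cap\mathcal Y$. If $v\in\mathcal Y$ and $\|v\|_\Sigma^2<\theta\|v\|^2$, then (6) with $t=2\theta$ gives $\langle v,A_sv\rangle<\theta\|v\|^2+\|v\|_{N_s}^2$. Therefore

$$\langle v,D_sv\rangle<0\quad\Longrightarrow\quad\|v\|_\Sigma^2\ge\theta\|v\|^2. \tag{11}$$

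This proves the claim about returned vectors.

Suppose all levels are clear. The argument for (10) applies and gives $\Sigma\preceq\theta I+3N_L$ on $\mathcal Y$. If $\lambda_i>\theta$, choose a unit vector of $\mathcal Y$ in the span of the first $i$ eigenvectors of $\Sigma$. By (5),

$$\lambda_i\le\theta+6\eta(1+\theta/\lambda_i)\le\theta+12\eta.$$

So the report is correct in this case.

Otherwise let $s$ be the first level that is not clear, and put $Z=Z_{s-h}$. Take eigenvectors $y_j$ of $ZD_s$ that are orthonormal for $\langle\cdot,Z^{-1}\cdot\rangle$. By Lemma 4, their eigenvalues satisfy $d_j\le30$, and we may assume $d_1\le-a_0$. The computed vector obeys

$$\langle v,D_sv\rangle=\sum_jd_j(30-d_j)^{2p}\langle\xi,y_j\rangle^2\le-a_0(30+a_0)^{2p}\langle\xi,y_1\rangle^2+30^{2p+1}\|\xi\|^2/\eta.$$

We have $\|y_1\|^2\ge1/4$. By (11) and Lemma 2(c), the Gaussian $\langle\xi,y_1\rangle$ has variance at least $1/4$. Also $\mathbb E\|\xi\|^2\le m$ and $1/\eta\le m$. Except with probability $\delta/m^3$, the ratio $\|\xi\|^2/(\eta\langle\xi,y_1\rangle^2)$ is therefore bounded by a fixed power of $m/\delta$. Our choice of $p$ makes the displayed expression negative, so the algorithm returns a vector.

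For the running time, note that $2^{s_0}\ge1/\theta\ge i$. Projection onto $\mathcal Y$ costs $O(mi)$, so by (2), applying $D_s$ or $M_s$ costs at most $wm2^s$ for a polylogarithmic $w$. The cost $T_s$ of applying $Z_s$ satisfies

$$T_s\le(B/2)(T_{s-h}+wm2^s),\qquad T_{s_0-h}=O(m).$$

Induction gives $T_s\le Bwm2^s$. Each level uses $O(p)$ applications and one random start, which costs $O(m^2)$. The total is $\tilde O(m^2)$. ∎

## C Proof of Theorem 1

The entry count follows from $L\Lambda^24^L$ and $2^L=O(\varepsilon^{-1}\log(2/\varepsilon))$. We prove

$$\lambda_i-3\eta\le\hat\lambda_i\le\lambda_i+4\eta. \tag{12}$$

The lower bound is trivial if $\lambda_i\le\eta$. Otherwise take $t=\lambda_i$ in (6). By (5), every unit vector in the span of the first $i$ eigenvectors satisfies

$$\langle v,Av\rangle\ge(1-\eta/t)t-2\eta=\lambda_i-3\eta.$$

The min–max principle gives the lower bound.

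For the upper bound, take any $t>\lambda_i$ and a unit vector $v$ orthogonal to the first $i-1$ eigenvectors. Put $x=\|v\|_\Sigma^2\le t$. Splitting $v=\Sigma v/t+(I-\Sigma/t)v$ and using (4),

$$\|v\|_G^2\le2x/t^2+2\|G\|\,\|(I-\Sigma/t)v\|^2\le2/t+2\|G\|(1-x/t).$$

Hence (6) gives

$$\langle v,Av\rangle\le x+4\eta+(t-x)/50\le t+4\eta.$$

Apply min–max and let $t$ decrease to $\lambda_i$.

For the matrix statement, write the matrix as a Gram matrix and take $\nu$ uniform on its $n$ vectors. ∎

## D Proof of Theorem 2 and Corollary 1

At step $i$, first run Algorithm 2 with $\theta=100\eta$, unless $1/i<100\eta$. If $1/i<100\eta$ or the test makes a correct report, then $\lambda_i\le112\eta\le\varepsilon$. In that case set all remaining $u_j$ and $\theta_j$ to zero.

Otherwise start with $\theta_-=100\eta$ and $\theta_+=1/i$. Maintain a unit vector in $\mathcal V\cap\mathcal Y$ with Rayleigh quotient at least $\theta_-$, together with the inequality $\lambda_i\le\theta_++12\eta$. Test the midpoint. A returned vector raises $\theta_-$ to the midpoint, and a report lowers $\theta_+$ to it.

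Stop when $\theta_+-\theta_-\le\eta$. The stored vector $u_i$ and the number $\theta_i=\theta_-$ satisfy

$$\|u_i\|_\Sigma^2\ge\theta_i\ge\lambda_i-13\eta.$$

There are at most $(L+2)\min\{k,m\}$ tests. Lemmas 2 and 5 give the stated time and probability.

For Corollary 1, take $\nu=\mu_n$, $\varepsilon=(nk)^{-1/2}$ and $\delta=1/(2n)$. On success, $\mathcal E_{\mu_n}(\Pi)\le k\varepsilon$, and it is always at most 1. Proposition 1 gives

$$\mathbb E\,\mathcal E_\mu(\Pi)\le(1+\sqrt2)\sqrt{k/n}+1/(2n)\le3\sqrt{k/n}.\qquad∎$$

## E Proof of Theorem 3

It suffices to prove each term separately, truncated at a constant. We use the linear kernel and condition on the algorithm's internal randomness.

**The query term.** As in Fernández et al. (2019), we hide repeated basis vectors. Put $\pi=\min\{1/32,k/(4\sqrt Q)\}$. A sample has type $j\in\{1,\dots,k\}$ with probability $\pi/k$ each, and then equals $\pm e_j$. Otherwise it has type 0 and equals $\pm f_d$, with $d$ uniform on $\{1,\dots,D\}$. All basis vectors are orthonormal, and all signs are independent and uniform. Then

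$$\mathcal E_\mu(\Pi)\ge\pi-\frac\pi k\sum_{j\le k}\|\Pi e_j\|^2-\frac kD. \tag{13}$$

Making the sampled indices $d$ distinct changes the sample with probability at most $n^2/D$. We do so and eventually take $D$ large.

Strengthen the oracle as follows. When a query finds two distinct samples of the same nonzero type, reveal that type and all its samples, with their signs. Queries involving revealed samples then give no further information.

Given the transcript, the unrevealed signs remain independent and uniform. Changing the type of an unrevealed sample to 0 preserves the transcript. Thus, even given all other types, its probability of having any particular nonzero type is at most $(\pi/k)/(1-\pi)\le2\pi/k$. Each query therefore discovers a type with probability at most $4\pi^2/k$. The expected number of discovered types is at most $k/4$.

Let $\mathcal I$ index the samples that remain unrevealed. The output lies in the orthogonal sum of the discovered directions and

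$$\mathcal U=\Big\{\sum_{a\in\mathcal I}\alpha_a\Phi_a:\alpha\in\mathcal A\Big\},$$

where $\mathcal A\subseteq\mathbb R^{\mathcal I}$ has dimension at most $k$ and is determined by the transcript.

On $\mathcal A$, let $T_1$ retain the coordinates of nonzero type, and let $T_2\alpha=\sum_a(T_1\alpha)_a\Phi_a$. Averaging over signs and then types gives

$$\mathbb E\|T_2\|_{\rm HS}^2=\mathbb E\|T_1\|_{\rm HS}^2\le2\pi k.$$

There is a subspace of $\mathcal A$ of codimension at most $2\|T_1\|_{\rm HS}^2$ on which $\|T_1\alpha\|^2\le\|\alpha\|^2/2$. On this subspace, the type-0 samples ensure $\|\sum_a\alpha_a\Phi_a\|^2\ge\|\alpha\|^2/2$. Its image thus contributes at most $2\|T_2\|_{\rm HS}^2$ to $\sum_j\|\Pi_{\mathcal U}e_j\|^2$. Each remaining dimension contributes at most 1. Hence

$$\mathbb E\sum_j\|\Pi e_j\|^2\le k/4+8\pi k\le k/2.$$

For large $D$, (13) gives expected excess risk at least $\pi/4$.

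**The sample term.** This is a standard Assouad argument. Put $\gamma=\frac13\min\{1,\sqrt{k/n}\}$. Take $k$ pairs of orthonormal vectors. Independently in each pair, choose a uniformly random *heavy* vector of mass $(1+\gamma)/(2k)$, and give the other mass $(1-\gamma)/(2k)$. Since $\operatorname{rank}\Pi\le k$,

$$\mathcal E_\mu(\Pi)\ge\frac\gamma k\sum_{e\text{ heavy}}(1-\|\Pi e\|^2).$$

Flipping one pair changes the sample law by Kullback–Leibler divergence at most $3n\gamma^2/k\le1/3$, and hence by total variation less than $1/2$. The posterior probability $b_j$ that the first vector of pair $j$ is heavy therefore satisfies $\mathbb E|b_j-1/2|\le1/4$. Thus

$$\mathbb E\sum_{e\text{ heavy}}\|\Pi e\|^2\le k/2+\sum_j\mathbb E|b_j-1/2|\le3k/4.$$

Some choice of heavy vectors has expected excess risk at least $\gamma/4$. ∎

## F Proof of Theorem 4 and Corollary 2

Put $t=\lambda_k\ge g\ge120\eta$ and $\Delta=A-\Sigma$, and define

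$$\|v\|_*^2=\|v\|^2+\|v\|_\Sigma^2/t+t\|v\|_G^2.$$

By (6), $|\langle y,\Delta v\rangle|\le\eta\|y\|_*\|v\|_*$.

Let the columns of $U$ be the leading $k$ orthonormal eigenvectors of $A$, with $AU=U\Gamma$. By (12), $\Gamma\succeq(t-3\eta)I\succeq0.9tI$. Put $Y=U(t\Gamma^{-1})^{1/2}$. For every unit vector $x$, the vector $v=Yx$ satisfies

$$\langle v,Av\rangle=t,\qquad \|v\|^2\le10/9.$$

**Step 1: The sketch eigenvectors have small penalty.** Let $b=\max_{\|x\|=1}\|Yx\|_*$. For $v=Yx$ as above,

$$\|v\|_\Sigma^2/t\le1+b^2/120.$$

Also $v=Av'/t$, where $v'=Y(t\Gamma^{-1}x)$ and $\|t\Gamma^{-1}x\|\le10/9$. For every unit vector $y$, (4) gives

$$\eta^2\|G^{1/2}y\|_*^2/t\le\eta^2\left(\|G\|/t+1/t^2+\|G\|^2\right)\le3\cdot10^{-4}.$$

Consequently,

$$\sqrt t\,\|v\|_G\le\frac{\|v'\|_\Sigma+\|G^{1/2}\Delta v'\|}{\sqrt t}\le\frac{10}9\sqrt{1+b^2/120}+\frac b{50}.$$

Adding the three parts of the norm gives $b^2\le10/9+3.5(1+b^2/120)+b^2/1250$. Hence $b^2\le5$.

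**Step 2: Lifting gives an accurate subspace.** Let $\Pi'=I-\Pi_k(\nu)$ and $X=\Pi'\Sigma Y$. Since $AY=Y\Gamma$,

$$X\Gamma-\Sigma X=\Pi'\Sigma\Delta Y.$$

For unit $y$ in the range of $\Pi'$, (4) gives $\|\Sigma y\|_*^2\le3t^2$. The right side therefore has norm at most $4\eta t$. It follows that

$$(t-3\eta)\|X\|\le\lambda_{k+1}\|X\|+4\eta t,$$

so $\|X\|\le5\eta t/g$.

For $v=Yx$ with $\|x\|=1$, (7) gives

$$\|\Pi'(F-\Sigma)v\|\le\eta(\sqrt t\,\|v\|_G+\|v\|)\le4\eta.$$

Thus $\|\Pi'Fv\|\le9\eta t/g$. On the other hand, (6) and (7) give

$$\langle v,Fv\rangle\ge t-2\eta\|v\|_*^2\ge0.9t,$$

so $\|Fv\|\ge0.8t$. Therefore $FU$ has rank $k$, and the sine of the largest angle between its range and the target is at most $12\eta/g$.

**Step 3: Computation.** By (12) and Lemma 3, the other eigenvalues of $A$ lie in $[-2\eta,\lambda_{k+1}+4\eta]$. Each subspace iteration thus multiplies the tangent of the largest angle to the range of $U$ by at most $1-g/(2t)\le1-kg/2$.

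For unit $x$, we have $\|Yx\|_\Sigma^2\ge t-5\eta\ge\eta\|Yx\|^2$. By Lemma 2(c), $U^*\xi$ is Gaussian with covariance at least $I$. Since $k\le m$, the initial tangent from $k$ random starts is bounded by a fixed power of $m/\delta$ with probability at least $1-\delta/2$.

After $O((kg)^{-1}\log(m/\delta))$ iterations, the tangent is at most $\eta^2$. Each iteration costs $\tilde O(km^2)$, giving total time $\tilde O(\varepsilon^{-2}/g)$.

Equations (4) and (7) give $\|F\|\le2$. Together with $\|Fv\|\ge0.8t$, this shows that the iteration error adds at most $\eta$ to the final sine. The total is at most $13\eta/g\le\varepsilon/g$. This proves Theorem 4.

For Corollary 2, Proposition 1 and McDiarmid's inequality give

$$\|\Sigma_{\mu_n}-\Sigma_\mu\|_{\rm HS}\le C\sqrt{\log(2/\delta)/n}$$

with probability at least $1-\delta/2$. The empirical eigengap is then at least $g/2$. Apply Theorem 4 to $\mu_n$ with $\varepsilon=n^{-1/2}$, gap bound $g/2$ and failure probability $\delta/2$. The Davis–Kahan bound

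$$\|\Pi_k(\mu_n)-\Pi_k(\mu)\|\le2\|\Sigma_{\mu_n}-\Sigma_\mu\|/g$$

then gives the stated projection error. Finally, if $e_i$ are the population eigenvectors,

$$\mathcal E_\mu(\Pi)\le\sum_{i\le k}\lambda_i(\Sigma_\mu)\|(I-\Pi)e_i\|^2\le\|\Pi-\Pi_k(\mu)\|^2.\qquad∎$$
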